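\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem[style=remark]{remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Proj}{\texttt{Proj}_{\Pi}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Why Imitating the Best Policy in Hindsight Yields FTRL:\\ A Sign-Flip Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single linear attention layer that is trained to imitate the best policy in hindsight becomes an online learning algorithm. Park, Chen, Ozdaglar, and Zhang proved this for Gaussian training rewards: after projection, every global minimizer of the imitation loss runs Follow-the-Regularized-Leader (FTRL) with a stepsize of order $1/\sqrt{Td}$. Their proof solves for the parameters block by block, using the inverse function theorem, Gaussian conditioning, and the mean of the chi distribution. We give a self-contained proof of about one page that needs none of these tools. The stepsize is the expected reward of the best policy in hindsight, divided by the number of reward entries. With this stepsize, two sign flips show that the imitation error of unprojected FTRL is orthogonal to everything the layer can compute, and the Pythagorean identity then identifies all minimizers. The proof covers the full theorem, with explicit constants for every horizon $T$ and dimension $d$.
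\end{abstract}

\section{Introduction}

A language model that acts as an agent has to learn from feedback over many rounds, and \emph{regret} is the standard measure of how well it does so. \citet{park2025post} proposed Iterative Regret-Minimization Fine-Tuning (Iterative RMFT), which repeatedly trains a model on its own lowest-regret trajectories. Their main theorem explains, in an idealized setting, how such imitation can produce an \emph{algorithm}. If one linear attention layer is fitted by least squares to the best policy in hindsight, then its projected output is that of FTRL.

However, the proof takes a long route to this conclusion. It expands the layer into constant, quadratic, and linear coefficients, and finds the optimal value of each by a separate argument. The theorem itself concerns only the \emph{output} of the layer. This suggests a question: \emph{Can the optimal output be identified without solving for the parameters?}

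In this work, we show that it can. We use only two facts about the architecture: its output is a polynomial of degree at most two in the past rewards, and it can output any multiple of their sum. Hence it suffices to test one candidate against one monomial at a time. There are three kinds of monomials. Two are handled by a change of sign, and the third determines the stepsize.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines the model and the loss. Section~\ref{sec:theory} states the theorem and compares the two proofs, and Section~\ref{sec:conclusion} discusses its scope. The complete proof is in Appendix~\ref{app:proof}, and it invokes no result from the papers cited below.

\subsection{Related Work}

\paragraph{Regret-Based Training of Self-Attention.}
The result proved here is Theorem~1 of \citet{park2025post}, and their proof is the only earlier one that we know. It already uses the symmetry $R\mapsto -R$ to cancel two cross terms, and we keep that idea. Before that, \citet{park2024llm} obtained FTRL from linear attention by minimizing a different objective, the regret-loss. Invariance under coordinate permutations and sign flips also appears there, as a hypothesis on the data. \citet{park2026swap} studied stationary points of the regret-loss for policies on the simplex.

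\paragraph{Global Minimizers of Linear Attention.}
The closest precedent in method is \citet[Lemma~2]{mahankali2023one}. For in-context linear regression, they wrote the loss as a constant plus the squared distance to one step of gradient descent. Our Equation~\eqref{eq:pythagoras} follows this plan. They derived their identity by matching the gradients of two losses, using parity, rotational invariance, and a trace computation. In our setting, scalar expectations suffice.

\paragraph{Linearizing a Nonlinear Target.}
Certifying a least-squares solution through the orthogonality of its residual is classical. For a nonlinear function of a Gaussian input, the split into a linear term and an uncorrelated residual is called the Bussgang decomposition \citep{bussgang1952,demir2020}. In that language, our stepsize is the Bussgang gain of the best policy in hindsight.

\section{Preliminaries}\label{sec:prelim}

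\subsection{Decision-Making Environment}

\paragraph{Full-Information Online Learning.}
Fix integers $d,T\ge1$ and a radius $R_\Pi>0$, and write $[n]:=\{1,\dots,n\}$. The policy space is $\Pi:=\{\pi\in\RR^d:\norm{\pi}_2\le R_\Pi\}$, and $\Proj$ is the Euclidean projection onto it. In round $t$ the learner picks $\pi_t\in\Pi$, sees a reward vector $R_t\in\RR^d$, and earns $\langle\pi_t,R_t\rangle$. We call the coordinates \emph{actions} and write $x(a)$ for coordinate $a$ of a vector $x$. Let $S_t:=\sum_{\tau=1}^tR_\tau$, with $S_0=0$. When $S_T\ne0$, the best policy in hindsight is
\[
\pi^\star:=\argmax_{\pi\in\Pi}\,\langle\pi,S_T\rangle=R_\Pi\frac{S_T}{\norm{S_T}_2}.
\]
When $S_T=0$, we set $\pi^\star=0$.

\paragraph{Follow-the-Regularized-Leader.}
With the $\ell_2$-regularizer and stepsize $\eta>0$, FTRL plays
\begin{equation}\label{eq:ftrl}
\pi_t^{\mathrm{FTRL}}:=\argmax_{\pi\in\Pi}\Big(\langle\pi,S_{t-1}\rangle-\frac{1}{2\eta}\norm{\pi}_2^2\Big).
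\end{equation}

\subsection{Linear Self-Attention and the Imitation Loss}

The model and the loss are those of \citet{park2025post}. The parameters are $\theta=(V,K,Q,v_c,k_c,q_c)$, with $V,K,Q\in\RR^{d\times d}$ and $v_c,k_c,q_c\in\RR^d$. With $\mathbf 1_d$ the all-ones vector, the output in round $t$ is
\begin{equation}\label{eq:model}
g_t=g_t(R_1,\dots,R_{t-1};\theta):=\sum_{\tau=1}^{t-1}(VR_\tau+v_c)\,\big((KR_\tau+k_c)^\top(Q\mathbf 1_d+q_c)\big).
\end{equation}
The imitation loss is
\begin{equation}\label{eq:loss}
f(\theta):=\sum_{t=1}^T\EE\norm{g_t-\pi^\star}_2^2 ,
\end{equation}
where, here and below, expectations are over independent $R_1,\dots,R_T\sim\mathcal N(0,I_d)$. \citet{park2025post} adopt the minimization of \eqref{eq:loss} as their model of Iterative RMFT with infinite data and one selected trajectory per scenario. Both their proof and ours start from this loss.

\section{Theoretical Insight: From Orthogonality to FTRL}\label{sec:theory}

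The best policy in hindsight earns $R_\Pi\EE\norm{S_T}_2$ on average, and by symmetry each of the $Td$ reward entries contributes the same share,
\begin{equation}\label{eq:eta}
\eta:=\frac{R_\Pi\,\EE\norm{S_T}_2}{Td}.
\end{equation}
This share is the stepsize that the model learns. The following statement contains Theorem~1 of \citet{park2025post}, and makes the constants in their $\Theta(1/\sqrt{Td})$ explicit. It is proved in Appendix~\ref{app:proof}.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $d,T\ge1$ and $R_\Pi>0$, and let $\eta$ be given by \eqref{eq:eta}. The loss $f$ attains its minimum. Every global minimizer satisfies
\[
g_t=\eta S_{t-1}\qquad\text{and}\qquad \Proj(g_t)=\pi_t^{\mathrm{FTRL}}
\]
for every sequence of rewards in $\RR^d$ and every $t\in[T]$, and for every $t\ge1$ if $T\ge2$. Moreover,
\[
c\,\frac{R_\Pi}{\sqrt{Td}}\;\le\;\eta\;\le\;\frac{R_\Pi}{\sqrt{Td}},
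\]
where $c=0.797\ldots$ is the mean absolute value of a standard normal variable.
\end{restatable}

Table~\ref{tab:comparison} shows what replaces each part of the original proof. The largest saving concerns the quadratic coefficients. The original proof shows that one of two parameter blocks must be zero, which requires a positive-volume claim about the image of a quadratic map. In our proof, the excess loss is the squared distance from the output to $\eta S_{t-1}$, so the question of which parameters vanish never comes up.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
& \textbf{\citet{park2025post}} & \textbf{This paper}\\
\midrule
\textbf{Degrees 0 and 2} & Reparameterization, optimization of the bias, parity, a singular value decomposition, and a volume claim proved by a Jacobian determinant and the inverse function theorem & Negating all rewards\\
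\textbf{Degree 1} & Matrix least squares, Gaussian conditioning, and an isotropy claim proved by rotational invariance & Negating one action's rewards, and averaging $Td$ equal numbers\\
\textbf{Order of $\eta$} & The mean of the chi distribution, and asymptotics of a ratio of Gamma functions & The Cauchy--Schwarz inequality\\
\bottomrule
\end{tabularx}
\caption{How the two proofs treat the terms of each degree in the output, and the stepsize.}
\label{tab:comparison}
\end{table}

\begin{remark}[What the argument uses]
Steps~1 and~2 of the proof apply unchanged to any model class whose outputs are polynomials of degree at most two in the past rewards and which contains $(\eta S_{t-1})_{t\in[T]}$. Sums of several heads of the form \eqref{eq:model} are an example. These two steps also apply when the $Td$ reward entries are i.i.d.\ from any symmetric law with unit variance, finite fourth moment, and support $\RR$. Beyond these properties, Gaussianity is used only for the lower bound on $\eta$.
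\end{remark}

\section{Conclusion, Limitations, and Future Directions}\label{sec:conclusion}

FTRL emerges from imitation because $\eta S_{t-1}$ is the orthogonal projection of $\pi^\star$ onto the polynomials of degree at most two in the past rewards. As in the original theorem, the conclusion concerns global minimizers of a population loss, with $\Proj$ applied after training. It does not describe the finite-sample iterations of Iterative RMFT. The argument also needs the policy space to be invariant under sign flips, so a version for the probability simplex would require a further idea.

\appendix

\section{Omitted Proof of Theorem~\ref{thm:main}}\label{app:proof}

\mainthm*

\begin{proof}
All expectations below are finite, since $\pi^\star$ is bounded and Gaussians have finite moments.

\medskip
\noindent\textbf{Step 1. Testing the residual against monomials.}
The $Td$ numbers $\EE[\pi^\star(a)R_\tau(a)]$, for $\tau\in[T]$ and $a\in[d]$, are equal, as one sees by permuting the rounds and the actions. Their sum is $\EE\langle\pi^\star,S_T\rangle=R_\Pi\EE\norm{S_T}_2$, so each of them equals $\eta$.

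Fix $t\in[T]$ and $a\in[d]$, and let $W:=\pi^\star(a)-\eta S_{t-1}(a)$. Then $\EE[Wm]=0$ for every monomial $m$ of degree at most two in the entries of $R_1,\dots,R_{t-1}$:
\begin{itemize}
\item If $m$ has degree $0$ or $2$, negate all of $R_1,\dots,R_T$. This preserves the law of the rewards, fixes $m$, and negates $W$.
\item If $m=R_\tau(b)$ with $b\ne a$, negate $R_1(a),\dots,R_T(a)$. This also preserves the law, fixes $m$, and negates $W$.
\item If $m=R_\tau(a)$, then $\EE[Wm]=\eta-\eta\,\EE[S_{t-1}(a)R_\tau(a)]=\eta-\eta=0$, because $\tau\le t-1$.
\end{itemize}

\noindent\textbf{Step 2. Identifying all minimizers.}
By \eqref{eq:model}, each coordinate of $g_t-\eta S_{t-1}$ is a linear combination of such monomials. Hence $\EE\langle\pi^\star-\eta S_{t-1},\,g_t-\eta S_{t-1}\rangle=0$, and
\begin{equation}\label{eq:pythagoras}
f(\theta)=\sum_{t=1}^T\EE\norm{\pi^\star-\eta S_{t-1}}_2^2+\sum_{t=1}^T\EE\norm{g_t-\eta S_{t-1}}_2^2 .
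\end{equation}
The first sum does not depend on $\theta$. The second is nonnegative, and it vanishes at
\[
V=\eta I_d,\qquad K=Q=0,\qquad v_c=0,\qquad k_c=q_c=(1,0,\dots,0)^\top .
\]
So the minimum is attained, and $\theta$ is a global minimizer exactly when $g_t=\eta S_{t-1}$ almost surely for all $t\in[T]$. Both sides are continuous in the rewards and the Gaussian law has full support, so the equality then holds for all rewards. If $T\ge2$, the case $t=2$ says that the summand in \eqref{eq:model} is identically $\eta R_\tau$, which gives the equality for all $t\ge1$.

\medskip
\noindent\textbf{Step 3. Recognizing FTRL and bounding the stepsize.}
The objective in \eqref{eq:ftrl} equals $-\frac1{2\eta}\norm{\pi-\eta S_{t-1}}_2^2$ plus a term that does not depend on $\pi$. Thus $\pi_t^{\mathrm{FTRL}}=\Proj(\eta S_{t-1})=\Proj(g_t)$. Finally, each coordinate of $S_T$ is $\mathcal N(0,T)$, so two applications of the Cauchy--Schwarz inequality give
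\[
c\sqrt{Td}=\frac{\EE\norm{S_T}_1}{\sqrt d}\;\le\;\EE\norm{S_T}_2\;\le\;\big(\EE\norm{S_T}_2^2\big)^{1/2}=\sqrt{Td}.
\]
Multiplying by $R_\Pi/(Td)$ gives the bounds on $\eta$.
\end{proof}

\end{document}
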